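# Differentially Private Top Counts under Continual Observation: The Price of an Unknown Leader

Claude

*Autonomous unpublished manuscript*

## Abstract

Cardoso and Rogers showed how to privately release the top count of a stream of $T$ sets over a known domain when the most frequent item rarely changes. They left open the setting where the domain is unknown and events have unrestricted size. We prove that rare changes do not help there. For constant $\epsilon\le1$ and polynomially small $\delta$, every $(\epsilon,\delta)$-differentially private algorithm has error $\Omega(T^{1/3})$, the worst-case rate up to logarithms, on streams whose leader *never* changes. This persists if the leader keeps a margin of up to $(\ln(\epsilon/\delta)-5)/\epsilon$. At margin $(\ln(\epsilon/\delta)+6)/\epsilon$, the error drops to $O(\log^2T)$.

The hard streams use exponentially many items, and we determine the trade-off. With $s$ successive leaders among $d\ge s^2$ items and $\delta\le\epsilon/T$, the optimal error is $\min\{\sqrt{s\log d},\,T^{1/3}\}$, up to factors polylogarithmic in $T$ and $1/\delta$ and independent of $d$.

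## 1 Introduction

Analytics systems often report the best score in a large pool of candidates while data is still arriving. Consider a hospital that tests many screening rules against its incoming patient records and publishes how many records the best rule has classified correctly. One record can raise the score of an enormous number of rules, yet the best rule may stay the same for a long time. We ask how much this stability is worth under differential privacy (DP).

We work in the model of Cardoso and Rogers [5], which extends continual observation [6, 11] to streams $\omega_{1:T}$ whose events are subsets of a domain $\mathcal U$. Events may have any size (unrestricted $\ell_0$-sensitivity), and the domain is either a known set of $d$ items or unknown. At each round we must estimate the largest count. This is the error measure of the utility theorem in [5].

For a known domain, their algorithm `sparseGumb` selects an item, counts it, and reselects at most $s$ times. Under a separation assumption on the stream, its error is $O(\tau\sqrt s\log^{3/2}(dT))$ at noise level $\tau$. Both this bound and the tolerances in the assumption grow with $\log d$. They ask for practical algorithms when the domain is unknown, and for a better understanding of the role of $s$.

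There are good reasons to hope that $d$ can be removed. A single top count can be released with error $O(1/\epsilon)$ over any domain. One-shot top-$k$ algorithms can avoid any dependence on the domain size [10]. And if one item leads throughout, the top count is an ordinary counter, which can be released with error $\mathrm{polylog}(T)$. We show that the hope fails even in this last case. Table 1 lists our bounds, where a *reign* is an interval of rounds with a common leader.

| Streams | Privacy | Lower bound | Upper bound |
|---|---|---|---|
| Unknown domain, fixed leader, margin $\le g^*-5/\epsilon$ | $(\epsilon,\delta)$-DP | $T^{1/3}$ | $\tilde O(T^{1/3})$ [15] |
| Unknown domain, fixed leader, margin $\ge g^*+6/\epsilon$ | $(\epsilon,\delta)$-DP | | $\log^2T$ |
| $d$ items, $s$ reigns | zCDP | $\sqrt{s\log d\,\log T}$ | $\sqrt{s\log d}\,\log T$ |
| $d$ items, $s$ reigns | $(\epsilon,\delta)$-DP | $\sqrt{s\log d}/\log^{3/2}T$ | $\sqrt{s\log d\,\log(1/\delta)}\,\log T$ |

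*Table 1: Order of the error, where $g^*=\epsilon^{-1}\ln(\epsilon/\delta)$. Here $\epsilon\le1$ and $\tau\ge4$ are constants and $\delta=T^{-\Theta(1)}\le\epsilon/T$. The last two rows assume $d\ge T^2$ and $s\log d\le T^{0.6}$.*

The closest lower bound is due to Jain, Raskhodnikova, Sivakumar and Smith [15], who call the problem MaxSum. They show that its worst-case error is $\tilde\Theta(\min\{T^{1/3},\sqrt d\})$ at constant $\epsilon$. Their streams pass the lead to each item in turn, so the argument needs many reigns. We borrow their idea of raising counts and then leveling them, but we must extract information without dethroning the leader. Later work bounds the error in terms of the size of the counts, with polynomial dependence on $d$ [14], or allows relative error and suppresses $\mathrm{polylog}(d)$ factors [16]. We know of no earlier lower bound for the top count that grows with $d$ when the leader is fixed.

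Our lower bounds build on reconstruction attacks [9] and fingerprinting [3], the latter in the form of a score attack [4]. Our algorithm follows the pattern of the median mechanism [18] and private multiplicative weights [13], which pay only for wrong predictions. Asi, Feldman, Koren and Talwar [1] combine Sparse Vector with exponential weights to obtain regret $\tilde O(\log^{3/2}d)$ when some expert has zero loss. Their algorithm, like `sparseGumb`, looks for good items. Naming a good item forces error $\Omega(\log d)$, so ours looks instead for items whose *increments* resemble those of the top count.

Our contributions are as follows. First, we prove a polynomial lower bound for a fixed leader in an unknown domain, and we locate the margin at which it disappears to within an additive $11/\epsilon$ (Section 4). Second, we prove lower bounds for $s$ reigns over a known domain (Section 5). Third, we give an algorithm whose error grows only as $\sqrt{s\log d}$, so the correct exponent of $\log d$ is $1/2$ (Section 6). It also runs on an unknown domain, where $d$ need only bound the number of items that appear.

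## 2 Preliminaries

An event is a finite set $\omega_t\subseteq\mathcal U$. We take $\mathcal U=[d]$ for a known domain, and $\mathcal U$ countably infinite for an unknown one. An algorithm for the unknown domain is in particular an algorithm for every $[d]$. Write
$$h_t^u=|\{i\le t:u\in\omega_i\}|,\qquad M_t=\max_u h_t^u .$$
Item $u$ *leads* at round $t$ if $h_t^u=M_t$.

**Definition 2.1.** A stream has *$s$ reigns* if $[T]$ can be cut into at most $s$ intervals, each having an item that leads at all of its rounds. For an integer $g\ge0$, a stream has *margin $g$* if some $u$ satisfies $h_t^u\ge h_t^v+\min\{t,g\}$ for all $t$ and all $v\ne u$.

An algorithm with outputs $\hat M_1,\dots,\hat M_T$ is *$\alpha$-accurate* on a class of streams if, on each of them, $\max_t|\hat M_t-M_t|\le\alpha$ with probability at least $2/3$. As in [5], streams are fixed in advance and privacy must hold on all streams. Two streams are neighbors if one is obtained from the other by *blanking* an event, that is, replacing it with $\emptyset$.

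**Definition 2.2.** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\omega)\in S]\le e^\epsilon\Pr[\mathcal M(\omega')\in S]+\delta$ for all neighbors $\omega,\omega'$ and all $S$. It is $\rho$-zCDP if, for all neighbors and all $a>1$, the Rényi divergence of order $a$ between the output distributions is at most $a\rho$.

We assume $0<\epsilon\le1$ throughout. Iterating the definition gives group privacy: if $\omega$ and $\omega'$ are joined by $j$ neighboring steps, then
$$\Pr[\mathcal M(\omega)\in S]\le e^{j\epsilon}\big(\Pr[\mathcal M(\omega')\in S]+\delta/\epsilon\big).\tag{1}$$

**Lemma 2.1 (Bun and Steinke [2]).** An $(\epsilon,0)$-DP algorithm is $\epsilon^2/2$-zCDP, and zCDP parameters add under adaptive composition. Both facts hold for each fixed pair of inputs separately. A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP, and its outputs on streams $j$ steps apart have KL divergence at most $j^2\rho$.

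**Lemma 2.2 (Sparse Vector, see [12]).** Add $\mathrm{Lap}(2\lambda)$ to a threshold, and add independent $\mathrm{Lap}(4\lambda)$ noise to each query in a sequence of sensitivity-1 queries. The index of the first noisy query to reach the noisy threshold is $(1/\lambda,0)$-DP.

We also use the Binary Mechanism [6, 11]. Let $H=\lfloor\log_2T\rfloor+1$. The Gaussian version $\mathtt{BinMech}(\tau)$ of [5] keeps a table with one cell for each dyadic interval, holding the sum over that interval plus independent $N(0,H\tau^2)$ noise. The whole table is $1/(2\tau^2)$-zCDP. The count at round $t$ adds at most $H$ cells, all ending by round $t$, so its error is centered with variance at most $H^2\tau^2$. The Laplace version is $(\epsilon,0)$-DP and has maximum error $O(\epsilon^{-1}\log^2T)$ with probability $9/10$ (see [14]).

Our lower bounds are stated in terms of
$$K=\min\{s\ln d,\ (T/\tau)^{2/3}\},\qquad \Lambda=\min\Big\{\ln d,\ 1+\ln\frac{T}{\tau K^{3/2}}\Big\},\tag{2}$$
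where $\tau=1/\epsilon$ for $(\epsilon,\delta)$-DP and $\rho=1/(2\tau^2)$ for zCDP. If $d\ge s^2$, then $K\le\sqrt d\ln d\le d$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants, which we do not optimize.

## 3 Votes and Probes

Our main constructions have two parts. The *votes* carry the private data and put a leader ahead. The *probes* are public, and make the top count reveal information about the leader.

Fix a repetition number $k$. The *probe* of a function $q$ from items to $\{0,\dots,Q\}$ consists of the events
$$\{v:q(v)\ge1\},\dots,\{v:q(v)\ge Q\},\quad\{v:q(v)<1\},\dots,\{v:q(v)<Q\},$$
each repeated $k$ times in a row. Item $v$ gains $kq(v)$ by the midpoint of the probe, and every item gains $kQ$ by its end.

**Lemma 3.1.** Partition a set of items into at most $s$ blocks. Let $V_1,\dots,V_n$ be sets of items such that each block $p$ has an item $u_p$ lying in every $V_i$. Let $q_1,\dots,q_m$ take values in $\{0,\dots,Q\}$, where $q_j$ vanishes outside block $p(j)$ and $p(j)$ is nondecreasing. Suppose that
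$$q_j(v)-q_j(u_{p(j)})\le|\{i:v\notin V_i\}|\quad\text{for every $j$ and every $v$ in block }p(j).\tag{3}$$
Form a stream from $k$ copies of each vote $V_i$, followed by the probes of $q_1,\dots,q_m$. This stream has length $k(n+2Qm)$ and has $s$ reigns. At the midpoint of probe $j$,
$$M_t=k\big(n+(j-1)Q+q_j(u_{p(j)})\big).\tag{4}$$

*Proof.* Every $u_p$ leads during the votes. At the start of probe $j$, each item $v$ trails $u=u_{p(j)}$ by $k|\{i:v\notin V_i\}|$. During the probe, the gain of $v$ minus the gain of $u$ moves monotonically from $0$ to $k(q_j(v)-q_j(u))$, and then monotonically back to $0$. Outside block $p(j)$ this difference is never positive. Inside the block it never exceeds the deficit of $v$, by (3). So $u$ leads throughout the probe, which gives the claims. ∎

Items not used in a construction never appear, and we pad streams to length $T$ with empty events.

Condition (3) asks that the probes change slowly from item to item. To keep the stream short, they must also have small range. We get both by folding the random queries of Dinur and Nissim [9] with a random phase, much as in random Fourier features [17]. Let $\mathrm{Ham}$ denote Hamming distance.

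**Lemma 3.2.** Let $1\le\ell\le n$ be integers and $Q=\lceil8\sqrt{\ell n}\rceil$. There are $6n\cdot16^\ell$ functions $f_j:\{0,1\}^n\to\{0,\dots,Q\}$, each 1-Lipschitz in Hamming distance, such that
$$\max_j|f_j(x)-f_j(v)|\ge\tfrac13\sqrt{\ell\cdot\mathrm{Ham}(x,v)}\quad\text{whenever }\mathrm{Ham}(x,v)\ge\ell .$$

*Proof.* Draw $w\in\{\pm1\}^n$ and $b\in\{0,\dots,2Q-1\}$ uniformly. Let $f(v)$ be the distance from $\langle w,v\rangle+b$ to $2Q\mathbb Z$. This function is 1-Lipschitz and has the stated range.

Fix $x,v$ at distance $D\ge\ell$. Then $S=\langle w,x-v\rangle$ is a sum of $D$ independent signs. Split them into $\ell$ groups of sizes $D_i\ge D/(2\ell)$, with sums $S_i$. Since $\mathbb ES_i^4\le3D_i^2$, the Paley–Zygmund inequality gives $\Pr[S_i^2\ge D_i/4]\ge3/16$. Chebyshev's inequality gives $\Pr[S_i^2>16D_i]\le1/16$. By symmetry, $\frac12\sqrt{D_i}\le S_i\le4\sqrt{D_i}$ with probability at least $1/16$. Hence, with probability at least $16^{-\ell}$,
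$$\tfrac13\sqrt{\ell D}\le S\le4\sqrt{\ell D}\le Q/2 .$$
Given $w$, the residue of $\langle w,v\rangle+b$ modulo $2Q$ lies in $[0,Q/2]$ with probability at least $1/4$. When both events occur, $f(x)-f(v)=S$.

So $6n\cdot16^\ell$ independent draws all fail for this pair with probability at most $e^{-3n/2}<4^{-n}$. A union bound over pairs finishes the proof. ∎

We now build the *cube streams*. Assume $\tau\ge1$, $d\ge s^2$ and $K\ge C$. For a small absolute constant $c_0$, put
$$K'=\min\{K,\ln d\},\quad s'=\lfloor K/K'\rfloor,\quad r=\lfloor c_0K'\rfloor,\quad n=40r,\quad\ell=\lceil c_0\Lambda/2\rceil .$$
Then $1\le s'\le s$ and $K'\ge\ln C$. Also $\Lambda\le K'$, because either $K'=\ln d$ or $\Lambda=1$. It follows that $1\le\ell\le r$ and
$$s'r\ell\ge c_0^2K\Lambda/8.\tag{5}$$

The items are the pairs $(p,v)\in[s']\times\{0,1\}^n$, grouped into blocks by $p$. There are at most $\sqrt d\cdot d^{40c_0}\le d$ of them. The private data is a matrix $X\in\{0,1\}^{s'\times n}$ with rows $X_p$. Its $i$th column determines the vote
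$$V_i=\{(p,v):v_i=X_{p,i}\}.$$
For each block in turn, we probe every function from Lemma 3.2 on that block, extended by zero elsewhere. The probes do not depend on $X$.

**Lemma 3.3.** For any integer $1\le k\le\tau\sqrt{s'}$, the cube stream has $s$ reigns and length at most $T/2$ before padding. There is a fixed decoder that turns any outputs with error at most $k\sqrt{\ell r}/6$ into a matrix $\hat X$ with $\mathrm{Ham}(\hat X_p,X_p)\le r$ for all $p$.

*Proof.* The item $u_p=(p,X_p)$ lies in every vote, and $(p,v)$ misses exactly $\mathrm{Ham}(v,X_p)$ votes. The Lipschitz property therefore gives (3).

We have $Q\le9\sqrt{\ell n}$, $s'n\le40c_0K$ and $32^\ell\le32e^\Lambda\le32eT/(\tau K^{3/2})$. So the length is
$$k\big(n+12Qs'n16^\ell\big)\le109\cdot32^\ell\,\tau(s'n)^{3/2}\le109\cdot32e\,(40c_0)^{3/2}\,T\le T/2$$
for small $c_0$.

By (4), the outputs estimate every $f_j(X_p)$ to within $\sqrt{\ell r}/6$. Let $\hat X_p$ be a point of the cube whose values fit these estimates best in maximum norm. Then $\max_j|f_j(\hat X_p)-f_j(X_p)|\le\sqrt{\ell r}/3$. Since $r\ge\ell$, Lemma 3.2 rules out $\mathrm{Ham}(\hat X_p,X_p)>r$. ∎

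## 4 Unrestricted $\ell_0$-sensitivity, Unknown Domain

We first treat a leader that never changes. To give it a margin, we will open the stream with $g$ events that name it outright. These can multiply an attacker's success probability by $e^{\epsilon g}$, so we need reconstruction to be very unlikely without them. The next lemma is a bound of the kind used for one-run privacy auditing by Steinke, Nasr and Jagielski [19].

**Lemma 4.1.** Let $n=40r$, and let $\mathcal A:\{0,1\}^n\to\{0,1\}^n$ be randomized. Suppose that $\Pr[\mathcal A(x)\in S]\le8\Pr[\mathcal A(x')\in S]+\delta_1$ for all $S$ whenever $x,x'$ differ in one bit. For uniform $x$,
$$\Pr[\mathrm{Ham}(\mathcal A(x),x)\le r]\le2^{-r}+4\delta_1 .$$

*Proof.* Let $E$ be the number of wrong bits, let $E_i$ be the number outside position $i$, and put $b_j=\Pr[E\le j]$. Flipping $x_i$ preserves the uniform distribution, so
$$\Pr[\text{bit $i$ is right},\,E_i\le j]\le8\Pr[\text{bit $i$ is wrong},\,E_i\le j]+\delta_1 .$$
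Averaging over $i$ gives
$$\mathbb E\big[(1-E/n)\mathbf 1\{E\le j\}\big]\le8\,\mathbb E\big[(E/n)\mathbf 1\{E\le j+1\}\big]+\delta_1 .$$
For $j<2r=n/20$ this yields $\frac{19}{20}b_j\le\frac25b_{j+1}+\delta_1$, and hence $b_j\le b_{j+1}/2+2\delta_1$. Apply this for $j=r,\dots,2r-1$. ∎

**Theorem 1.** Take $s=1$ and $\tau=1/\epsilon$ in (2). Suppose that $\delta e^{\epsilon g}\le\epsilon/100$ and $K\ge C(1+\epsilon g)$. If an $(\epsilon,\delta)$-DP algorithm is $\alpha$-accurate on the streams over $[d]$ with margin $g$, then
$$\alpha\ge\frac{c\sqrt{K\Lambda}}{\epsilon}\ge c\min\Big\{\frac{\sqrt{\ln d}}{\epsilon},\ \frac{T^{1/3}}{\epsilon^{2/3}}\Big\}.$$

*Proof.* Use the cube stream with $k=\lfloor1/\epsilon\rfloor$. Here $s'=1$, so the data is a single row $x$. Let $\omega(x)$ consist of $g$ copies of $\{(1,x)\}$ followed by the cube stream. It fits in $T$ rounds because $\epsilon g\le K/C\le\epsilon T/2$. The item $(1,x)$ leads the whole cube stream, so $\omega(x)$ has margin $g$.

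Suppose that $\alpha\le k\sqrt{\ell r}/6$. After shifting rounds and outputs by $g$, the decoder of Lemma 3.3 returns a point within distance $r$ of $x$ with probability at least $2/3$.

Now blank the first $g$ events, and let $\mathcal A(x)$ be the result of the same algorithm and decoder. Flipping a bit of $x$ replaces $k$ events of this stream, which takes $2k$ neighboring steps. By (1) and $e^2<8$, Lemma 4.1 applies with $\delta_1=8\delta/\epsilon$.

Restore the $g$ events and use (1) again. For uniform $x$, the decoder succeeds on $\omega(x)$ with probability at most
$$e^{\epsilon g}\big(2^{-r}+33\delta/\epsilon\big)\le\tfrac14+\tfrac{33}{100}<\tfrac23,$$
where we used $r=\lfloor c_0K\rfloor\ge2+2\epsilon g$. This is a contradiction. So $\alpha>k\sqrt{\ell r}/6$, and (5) gives the theorem. ∎

For comparison, Jain et al. [15] handle all streams by periodic recomputation. Publishing $M_t$ with Gaussian noise every $\lceil(\tau^2T)^{1/3}\rceil$ rounds gives $1/(2\tau^2)$-zCDP with error
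$$O\big((\tau^2T)^{1/3}\sqrt{\log T}\big)\tag{6}$$
over any domain, for $\tau\ge1$. In an unknown domain, a fixed leader therefore saves at most logarithmic factors. We next show that the margin allowed in Theorem 1 is essentially the largest possible.

**Theorem 2.** Consider the unknown domain. Let $0<\delta\le\epsilon$ and $g^*=\epsilon^{-1}\ln(\epsilon/\delta)$.

1. If $0\le g\le g^*-5/\epsilon$ and $(\epsilon T)^{2/3}\ge C\ln(\epsilon/\delta)$, then every $(\epsilon,\delta)$-DP algorithm that is $\alpha$-accurate on streams with margin $g$ has $\alpha\ge cT^{1/3}/\epsilon^{2/3}$.
2. If $g\ge g^*+6/\epsilon$, then some $(\epsilon,\delta)$-DP algorithm is $O(\epsilon^{-1}\log^2T)$-accurate on streams with margin $g$.

*Proof.* The first part is Theorem 1 with $\ln d\ge(\epsilon T)^{2/3}$, since $e^5>100$.

For the second part we use a variant of the partition selection rule of Desfontaines et al. [8]. Put
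$$g_1=\lceil g^*+6/\epsilon\rceil,\qquad\sigma(j)=\frac1{1+e^{3-\epsilon(j-g^*)}},\qquad p(j)=\sigma(j)-\sigma(0).$$
Output $t$ at each round $t\le g_1$. Let $N_u$ count the events among the first $g_1$ that equal $\{u\}$, and keep each $u$ independently with probability $p(N_u)$. Note that $p(0)=0$. If exactly one item is kept, output $g_1$ plus its count in the later rounds, using the Laplace Binary Mechanism. Otherwise output $0$.

Both $\sigma$ and $1-\sigma$ change by a factor of at most $e^\epsilon$ per step, and $\sigma(0)\le e^{-3}\delta/\epsilon$. Thus
$$p(j+1)\le e^\epsilon p(j)+(e^\epsilon-1)\sigma(0)\le e^\epsilon p(j)+\delta,\qquad 1-p(j)\le e^\epsilon\big(1-p(j+1)\big).$$
As $p$ is increasing, each decision to keep an item is $(\epsilon,\delta)$-DP. Blanking one of the first $g_1$ events affects at most one decision, and the rest is post-processing. Blanking a later event affects only the counter. So the algorithm is $(\epsilon,\delta)$-DP.

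On a stream with margin $g\ge g_1$ and leader $u$, the first $g_1$ events all equal $\{u\}$. No other item can be kept, and $u$ is kept with probability $p(g_1)\ge(1+e^{-3})^{-1}-e^{-3}>0.9$. The accuracy of the counter completes the proof. ∎

## 5 Unrestricted $\ell_0$-sensitivity, Known Domain

We now allow $s$ reigns and show that the costs $\sqrt s$ and $\sqrt{\log d}$ multiply.

### 5.1 Concentrated Differential Privacy

We begin with zCDP, the guarantee that `sparseGumb` provides.

**Theorem 3.** Let $\tau\ge4$, $d\ge s^2$ and $K\ge C$. If a $1/(2\tau^2)$-zCDP algorithm is $\alpha$-accurate on the streams over $[d]$ with $s$ reigns, then $\alpha\ge c\,\tau\sqrt{K\Lambda}$.

*Proof.* Use the cube stream with $k=\lfloor\tau\sqrt{s'}/4\rfloor\ge1$ and uniform $X$, and let $Y$ be the output. Blanking the $k$ copies of $V_i$ removes all dependence on column $i$. By Lemma 2.1, the mutual information between that column and $Y$, given the other columns, is at most $k^2/(2\tau^2)\le s'/32$. The entries of $X$ are independent, so
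$$\sum_pI(X_{p,i};Y)\le s'/32\qquad\text{for every }i.$$

By Pinsker's inequality, a guess of $X_{p,i}$ from $Y$ is right with probability at most $\frac12+\sqrt{I(X_{p,i};Y)/2}$. By concavity, the expected fraction of entries guessed correctly is at most $5/8$.

If $\alpha\le k\sqrt{\ell r}/6$, then Lemma 3.3 achieves an expected fraction of at least $\frac23\cdot\frac{39}{40}>\frac58$. So $\alpha>k\sqrt{\ell r}/6$, and (5) gives the theorem. ∎

**Remark.** The utility assumption of [5] is not the same as having $s$ reigns, but Theorem 3 holds under it as well. In their notation, suppose that $\alpha_1\ge\tau\sqrt s\ln d$ and $2\alpha_1\le\alpha_2<\alpha_3\le T/4$. Let all unused items copy one fixed used item during the cube stream. All counts then stay within $k(n+Q)\le\alpha_1/2$ of one another. Pad with a fixed singleton $\{u_0\}$ in place of $\emptyset$.

The cube stream and the first $\lfloor3\alpha_1/2\rfloor$ padding rounds form their interval $B_0$. Afterwards $u_0$ leads by more than $\alpha_1$, and finally by at least $\alpha_3$. The remaining rounds therefore serve as all their later intervals, which may overlap. The proof above is unchanged. For constant $\tau\ge4$, $d=T^{\Theta(1)}\ge s^2$ and $s\log d\le T^{0.6}$, their error bound can thus be improved by a factor of at most $O(\sqrt{\log T})$.

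### 5.2 Approximate Differential Privacy

The last proof repeats each vote about $\tau\sqrt s$ times. When $\delta>0$, an algorithm may simply publish a vote that occurs so often. We need votes that differ from one another and still satisfy (3).

Our solution is to let vote $i$ be a box of radius $2i$ around an observation of a hidden point, with noise of scale $i$. An item at distance $D$ from the leader then misses $\Omega(D)$ votes. At the same time, vote $i$ enters the fingerprinting argument with weight only $1/i$, so $n$ votes have total weight $O(\log n)$.

Let $\varphi(x)=\cos^2(\pi x/2)$ on $[-1,1]$ and $\varphi(x)=0$ elsewhere. This is a continuously differentiable probability density. Given $\theta\in[-A,A]^m$, define
$$z_i=\theta+i\,\xi_i\qquad(i=1,\dots,n),\tag{7}$$
where all coordinates of all the $\xi_i$ are independent with density $\varphi$.

**Lemma 5.1.** Let $F$ be a randomized map from $z=(z_1,\dots,z_n)$ to $\{\pm1\}^m$ with the following properties.

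- For each $i$ there is a randomized map $F^{(i)}$ into $\{\pm1\}^m$ that ignores $z_i$ and satisfies $\Pr[F(z)\in S]\le e\big(\Pr[F^{(i)}(z)\in S]+m^{-1/2}\big)$ for all $z$ and $S$.
- For every $\theta\in[-A,A]^m$ and every $j$ with $|\theta_j|=A$, we have $\Pr[F_j(z)=\mathrm{sign}(\theta_j)]\ge2/3$ under (7).

Then $A\ge\sqrt m/(42(1+\ln n))$.

*Proof.* On $(-1,1)$ put $\psi(x)=-\varphi'(x)/\varphi(x)=\pi\tan(\pi x/2)$. Under $\varphi$ we have $\mathbb E\psi=0$, $\mathbb E\psi^2=\pi^2$ and $\mathbb E|\psi|=2$. Let $\Psi_i=(\psi(\xi_{i,j}))_{j\le m}$ and $G_j(\theta)=\mathbb E_\theta F_j(z)$. The density of $z$ is continuously differentiable with compact support, so we may differentiate under the integral:
$$\sum_j\frac{\partial G_j}{\partial\theta_j}=\sum_{i=1}^n\frac1i\,\mathbb E_\theta\langle F(z),\Psi_i\rangle .$$

For fixed $\theta$ and $z$, the positive part of $\langle F(z),\Psi_i\rangle$ lies in $[0,\|\Psi_i\|_1]$. Integrate the first hypothesis over its level sets, and then average over $z$. This gives
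$$\mathbb E\langle F,\Psi_i\rangle\le e\,\mathbb E|\langle F^{(i)},\Psi_i\rangle|+e\,m^{-1/2}\,\mathbb E\|\Psi_i\|_1\le e(\pi+2)\sqrt m\le14\sqrt m .$$
The middle step uses that $F^{(i)}$ is independent of $\Psi_i$, so their inner product has second moment $\pi^2m$. Hence $\sum_j\partial G_j/\partial\theta_j\le14\sqrt m(1+\ln n)$ everywhere.

By the second hypothesis, $G_j\ge1/3$ on the face $\theta_j=A$ and $G_j\le-1/3$ on the opposite face. The average of $\partial G_j/\partial\theta_j$ over $[-A,A]^m$ is therefore at least $1/(3A)$. Summing over $j$ gives $m/(3A)\le14\sqrt m(1+\ln n)$. ∎

**Theorem 4.** Take $\tau=1/\epsilon$ in (2). Let $d\ge s^2$, $K\ge C$ and $\delta\le\epsilon/\sqrt K$. If an $(\epsilon,\delta)$-DP algorithm is $\alpha$-accurate on the streams over $[d]$ with $s$ reigns, then
$$\alpha\ge\frac{c\sqrt K}{\epsilon\ln^{3/2}K}.$$

*Proof.* Set
$$k=\lfloor1/\epsilon\rfloor,\quad m=\Big\lfloor\frac K{2\ln K}\Big\rfloor,\quad A=\Big\lfloor\frac{\sqrt m}{100\ln K}\Big\rfloor,\quad n=Q=A+1,\quad b=\Big\lfloor\frac{\ln d}{\ln K}\Big\rfloor .$$
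For large $K$ we have $A\ge18$, $2n+1\le\sqrt K$ and $1+\ln n\le\ln K$. Since $K\le d$, we also have $b\ge1$ and $sb\ge s\ln d/(2\ln K)\ge m$.

Cut $[m]$ into at most $s$ consecutive intervals $I_p$ of size at most $b$. Block $p$ consists of the items $(p,y)$ with $y\in\{-n,\dots,n\}^{I_p}$. There are at most $sK^{b/2}\le s\sqrt d\le d$ items in total.

Given $z$, let $y^*$ be $z_1$ rounded coordinatewise to the nearest integers, and put $u_p=(p,y^*|_{I_p})$. The votes are the following sets of items:
$$V_1=\{(p,y):y=y^*|_{I_p}\},\qquad V_i=\{(p,y):\|y-z_i|_{I_p}\|_\infty\le2i\}\quad(2\le i\le n).$$
For $j\in I_p$, let $q_j(p,y)=\lfloor(y_j+n)/8\rfloor$, and let $q_j$ vanish on the other blocks. The resulting stream has length $kn(1+2m)\le K^{3/2}/\epsilon\le T$.

We check the hypotheses of Lemma 3.1 when $z$ comes from (7). In that case $y^*\in\{-n,\dots,n\}^m$ and $\|y^*-\theta\|_\infty\le3/2$. So $\|y^*-z_i\|_\infty\le i+3/2\le2i$ for $i\ge2$, and $u_p$ lies in every vote.

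Next, let $(p,y)$ be an item with $D=\|y-y^*|_{I_p}\|_\infty\ge1$. It misses $V_1$. For $2\le i\le\lceil D/8\rceil$ we have $D>8(i-1)\ge4i$, so it misses $V_i$ too. These votes exist because $D\le2n$. Thus it misses at least $\lceil D/8\rceil\ge q_j(p,y)-q_j(u_p)$ votes, which is (3). The stream has $s$ reigns.

Suppose that $\alpha\le kA/16$. Use (4) to turn the output at the midpoint of probe $j$ into an estimate $\hat q_j$ of $q_j(u_p)$. Let $F_j$ be the sign of $8\hat q_j-n$, with ties broken to $+1$. With probability at least $2/3$,
$$|8\hat q_j-n-\theta_j|\le8\alpha/k+7+3/2<A .$$
This gives the second hypothesis of Lemma 5.1.

For the first hypothesis, define $F^{(i)}$ by blanking the $k$ copies of $V_i$. These are the only events that depend on $z_i$. Inequality (1) gives what is needed, since $k\epsilon\le1$ and $\delta/\epsilon\le m^{-1/2}$.

Lemma 5.1 now yields $A\ge\sqrt m/(42\ln K)$, contrary to the choice of $A$. Hence $\alpha>kA/16$, which is the claimed bound. ∎

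## 6 Sparse Median Mechanism: Counts without Labels

We turn to the upper bound. An algorithm with error $\sqrt{\log d}\cdot\mathrm{polylog}(T)$ cannot work by finding an item near the top. The reason is the familiar lower bound for private selection [7, 20], which we verify for streams with one reign.

**Lemma 6.1.** Let $\delta\le\epsilon/100$ and $\min\{\ln d,\epsilon T\}\ge C$. Suppose that on each stream over $[d]$ with one reign, an $(\epsilon,\delta)$-DP algorithm names an item $\hat u$ with $h_T^{\hat u}\ge M_T-\alpha$ with probability at least $2/3$. Then $\alpha\ge c\min\{\epsilon^{-1}\ln d,\,T\}$.

*Proof.* Let $n=\lfloor\min\{\log_{100}(d/3),\epsilon T\}\rfloor$. Draw votes $V_1,\dots,V_n$ that contain each item independently with probability $1/100$, and repeat each vote $k=\lfloor1/\epsilon\rfloor$ times. With probability at least $1-e^{-3}$, some item lies in every vote, and then the stream has one reign.

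If $\alpha\le kn/2$, then $\hat u$ lies in at least half the votes with probability more than $0.6$. So $\Pr[\hat u\in V_i]>0.3$ for some $i$. But blanking $V_i$ makes the output independent of it, and (1) gives $\Pr[\hat u\in V_i]\le e(0.01+0.01)<0.06$. ∎

Our algorithm splits time into epochs. Each epoch starts from an *anchor*, which is a noisy value of the top count. The algorithm predicts later values by adding the median increment of a few sampled items. When Sparse Vector rejects the prediction, it takes a new anchor and penalizes the items whose increments disagree with the change between the two anchors. An event belongs to just one epoch, so it affects just one penalty per item. The weights therefore keep low sensitivity however many updates occur.

Given $s\ge1$, $d\ge2$, $\tau>0$ and $\beta\in(0,1)$, let $L=\ln(5T^2/\beta)$, and let $J$ be the least odd integer that is at least $15L$. Set
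$$B=\lfloor6\ln d\rfloor+1,\quad N=sB,\quad\lambda=\tau\sqrt{6N},\quad\tau_1=\tau\sqrt{3J},\quad\gamma=\max\{6\lambda L,\,4H\tau_1\}.$$
The penalty function is $\mathrm{pen}(x)=\min\{1,\max\{0,|x|/\gamma-1\}\}$.

> **Algorithm 1: `sparseMedian`; Continually return the top count**
>
> Set $a=0$, $y=0$, and $w(u)=1$ for all $u\in[d]$. For epochs $j=1,\dots,N$, stopping once round $T$ is answered:
>
> 1. Draw $u_1,\dots,u_J$ independently with probabilities proportional to $w$.
> 2. For each $i$, start a fresh $\mathtt{BinMech}(\tau_1)$ on the rounds after $a$, giving estimates $c_t^i$ of $h_t^{u_i}-h_a^{u_i}$. Draw $Z\sim\mathrm{Lap}(2\lambda)$.
> 3. For $t=a+1,a+2,\dots$, let $\mu_t=\mathrm{median}_i\,c_t^i$. If $|M_t-y-\mu_t|+\mathrm{Lap}(4\lambda)<5\gamma+Z$, output $y+\mu_t$. Otherwise raise an *alarm* and go to step 4.
> 4. Output $y'=M_t+\mathrm{Lap}(\lambda)$. Multiply each $w(u)$ by $\exp\big(-\mathrm{pen}(h_t^u-h_a^u-(y'-y))\big)$.
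> 5. Set $(a,y)\leftarrow(t,y')$. If $B$ divides $j$, reset all weights to $1$.
>
> If rounds remain after epoch $N$, repeat the last output.

Like the practical algorithms of [5], `sparseMedian` never revisits past events. Besides its sampled items and noise, it needs only the current histogram, the histogram at round $a$, the anchor and the weights.

### 6.1 Privacy Analysis

**Theorem 5.** `sparseMedian` is $1/(2\tau^2)$-zCDP on all streams.

*Proof.* Fix neighbors that differ at round $t^*$. Let $W$ record the sampled items, alarm times and anchors produced before round $t^*$ is read, together with all noisy table cells that end before $t^*$. It has the same distribution under both streams, so it suffices to bound the divergences conditional on each value of $W$. If all $N$ epochs have ended, there is nothing to prove.

Otherwise, we first reveal the remaining cells of the current epoch's tables, up to round $T$, then its alarm time (if any), and then its closing anchor. For each later epoch we reveal the sampled items, the full tables, the alarm time and the closing anchor. Together with $W$, these determine the output. We bound the cost of each step given the earlier ones.

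*Tables.* The noise in the remaining cells of the current epoch is independent of $W$. These cells cost $J/(2\tau_1^2)=1/(6\tau^2)$. Tables of later epochs do not involve round $t^*$ and cost nothing.

*Alarms and anchors.* Given the tables, the queries $|M_t-y-\mu_t|$ have sensitivity 1. By Lemma 2.2, each alarm time is $(1/\lambda,0)$-DP. In the current epoch we have conditioned on there being no alarm before $t^*$. That event has the same probability under both streams, so the bound on likelihood ratios survives. Each anchor is also $(1/\lambda,0)$-DP. The total cost is at most $N/\lambda^2=1/(6\tau^2)$.

*Samples.* Given the alarm times and anchors, a penalty depends only on the events of its own epoch. Only the epoch containing $t^*$ differs, and $\mathrm{pen}$ is $(1/\gamma)$-Lipschitz. So each $\ln w(u)$ changes by at most $1/\gamma$, and each draw is $(2/\gamma,0)$-DP. Since $J\le17L$ and $L\ge1$, the draws cost at most
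$$\frac{2NJ}{\gamma^2}\le\frac{34NL}{36\lambda^2L^2}\le\frac1{6\tau^2}.$$

Adding the three costs with Lemma 2.1 proves the theorem. ∎

### 6.2 Utility Analysis

We first show that every alarm removes a constant fraction of the weight.

**Lemma 6.2.** On any stream, the following hold with probability at least $1-\beta$.

- Every anchor is within $\gamma/6$ of the top count at its round.
- Every output during the $N$ epochs has error at most $6\gamma$.
- Every execution of step 4 multiplies the total weight by at most $e^{-1/6}$.

*Proof.* At most $T$ epochs start, so at most $3T$ Laplace variables are drawn. Each exceeds $L$ times its scale in absolute value with probability $e^{-L}$. If none does, then anchors have error at most $\lambda L\le\gamma/6$, and the test in step 3 is perturbed by at most $\gamma$. Rounds without an alarm then have error at most $6\gamma$. At an alarm, $|M_t-y-\mu_t|\ge4\gamma$, and so
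$$|(y'-y)-\mu_t|\ge3\gamma.\tag{8}$$

Separately, condition on the history before an epoch. Let $\nu$ be the normalized weights. Fix $t>a$ and write $\Delta^u=h_t^u-h_a^u$. We regard $\mu_t$ as defined whether or not the epoch lasts until $t$. We claim that, except with probability $2e^{-L}$,
$$\nu\{u:\Delta^u\le\mu_t+\gamma\}\ge\tfrac14\qquad\text{and}\qquad\nu\{u:\Delta^u\ge\mu_t-\gamma\}\ge\tfrac14.\tag{9}$$

Let $x$ be the least value with $\nu\{u:\Delta^u\le x\}\ge1/4$. A sampled item has $\Delta^u<x$ with probability less than $1/4$. By Chebyshev's inequality, its counter errs by more than $\gamma\ge4H\tau_1$ with probability at most $1/16$. So the independent events $c_t^i<x-\gamma$ each have probability at most $5/16$. Hoeffding's inequality gives
$$\Pr[\mu_t<x-\gamma]\le e^{-2J(3/16)^2}\le e^{-L}.$$
This proves the first half of (9), and the second is symmetric.

A union bound over the Laplace variables and over all epochs and rounds gives failure probability at most $(3T+2T^2)e^{-L}\le\beta$. Outside this event, (8) and (9) show that at each alarm, a quarter of the weight lies on items with $|\Delta^u-(y'-y)|\ge2\gamma$. These items receive penalty 1. The total weight is thus multiplied by at most $1-\frac14(1-e^{-1})<e^{-1/6}$. ∎

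**Theorem 6.** On every stream over $[d]$ with $s$ reigns, with probability at least $1-\beta$, `sparseMedian` has error
$$O\Big(\tau\sqrt{s\log d}\,\log(2T/\beta)+\tau\log^{3/2}(2T/\beta)\Big).$$

*Proof.* Assume the conclusions of Lemma 6.2. Since $6\gamma$ has the stated order, it suffices to show that fewer than $N$ alarms occur. Attach round $0$, when all counts are zero, to the first reign.

Consider a completed group of $B$ epochs between resets. Just before its closing reset, the total weight is at most $de^{-B/6}<1$. Suppose one item led at all $B+1$ anchor rounds of the group. In each epoch its increment would be within $\gamma/3$ of $y'-y$, so it would never be penalized. Its weight would still be 1, which is impossible.

Hence each completed group spans a boundary between reigns, and different groups span different boundaries. At most $s-1$ groups are completed, so there are fewer than $sB=N$ alarms. ∎

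Because no labels are released, the algorithm extends to the unknown domain by hashing.

**Corollary 7.** For every $s$, $d\ge2$, $\tau$ and $\beta$, there is a $1/(2\tau^2)$-zCDP algorithm for the unknown domain with the following guarantee. On streams with $s$ reigns in which at most $d$ distinct items appear, it meets the bound of Theorem 6, with $\log(d/\beta)$ in place of $\log d$, with probability at least $1-2\beta$.

*Proof.* Map items to $\lceil d^2/\beta\rceil$ buckets by a uniformly random function, replace each event by its image, and run `sparseMedian`. For every choice of the function, neighbors map to neighbors, so privacy holds on all streams. With probability at least $1-\beta$, no two items that appear collide. In that case the top counts are unchanged and the stream still has $s$ reigns. ∎

If events have at most $\Delta_0$ items, we may take $d=T\Delta_0$. The error then depends on $\Delta_0$ only through $\sqrt{\log(T\Delta_0)}$, and privacy does not rely on the bound $\Delta_0$ at all.

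**Corollary 8.** Let $0<\delta\le\epsilon/T$ and $d\ge s^2$, and suppose that $s\ln d$ and $\epsilon T$ exceed an absolute constant. The least $\alpha$ for which an $(\epsilon,\delta)$-DP algorithm can be $\alpha$-accurate on the streams over $[d]$ with $s$ reigns is
$$\min\Big\{\frac{\sqrt{s\ln d}}{\epsilon},\ \frac{T^{1/3}}{\epsilon^{2/3}}\Big\},$$
up to factors polynomial in $\log T$ and $\log(1/\delta)$ alone.

*Proof.* The lower bound is Theorem 4, since $K\le T$. For the upper bound, Lemma 2.1 lets us take $\tau=O(\sqrt{\ln(1/\delta)}/\epsilon)$. Use the better of `sparseMedian` and the algorithm behind (6). ∎

## 7 Conclusion

We have determined how much a stable leader helps in releasing the top count, up to factors polylogarithmic in $T$ and $1/\delta$. Over $d\ge s^2$ items, the error for $s$ reigns grows as $\sqrt{s\log d}$ until it reaches the worst-case rate. With an unknown domain and events of unrestricted size, even a permanent leader leaves the error polynomial, unless its margin is about large enough for it to be identified privately.

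Several questions remain. Under zCDP, our bounds differ by a factor of $\sqrt{\log T}$ in the regime of Table 1. Under approximate DP, we do not know whether the loss of $\ln^{3/2}K$ in Theorem 4 is needed, or what the right dependence on $\log(1/\delta)$ is. It would also be useful to extend the algorithm to the top $k$ counts, and to streams chosen in response to earlier outputs.

## References

[1] H. Asi, V. Feldman, T. Koren, K. Talwar. Near-optimal algorithms for private online optimization in the realizable regime. ICML 2023. arXiv:2302.14154.

[2] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

[3] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[4] T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.

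[5] A. R. Cardoso, R. Rogers. Differentially private histograms under continual observation: streaming selection into the unknown. AISTATS 2022. arXiv:2103.16787.

[6] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.

[7] K. Chaudhuri, D. Hsu, S. Song. The large margin mechanism for differentially private maximization. NeurIPS 2014.

[8] D. Desfontaines, J. Voss, B. Gipson, C. Mandayam. Differentially private partition selection. PoPETs 2022.

[9] I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS 2003.

[10] D. Durfee, R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. NeurIPS 2019.

[11] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

[12] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.

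[13] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.

[14] M. Henzinger, A. R. Sricharan, T. A. Steiner. Differentially private continual release of histograms and related queries. arXiv:2302.11341.

[15] P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML 2023. arXiv:2112.00828.

[16] B. Li, W. Wang, P. Ye. Differentially private continual release with relative error. ICML 2026. arXiv:2608.20230.

[17] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS 2007.

[18] A. Roth, T. Roughgarden. Interactive privacy via the median mechanism. STOC 2010.

[19] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. NeurIPS 2023.

[20] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.
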